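\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Online Dissimilar Decomposition in Worst-Case Order from One Undersample, and the Takeover Threshold for Anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dataset that is read as a stream must be split into batches before most of it has been seen. In a worst-case order this can cost almost $n$ times the optimum. We show that one random undersample removes the difficulty, for every hereditary constraint on the batches. Suppose that the main data points can be split into $k$ batches, that a random fraction $p$ of them is shown in advance, and that $v_0$ anomalies are injected into the stream. We give an online rule that uses $O(p^{-1}k\log^2 n)+2v_0$ batches in expectation, for every fixed order. We also show that this is optimal up to a factor $O((\log\log n)^2)$ for polynomial $k$. Thus the anomalies take over at $v_0=p^{-1}k(\log n)^{2+o(1)}$. The result covers graph colouring, hypergraph colouring and vector bin packing in any dimension. For independent, non-identically distributed data with random linkage, it shows that the optimal online ratio is $(\log n)^{2+o(1)}$ and is attained with one reference dataset. For pairwise constraints, a ratio of $O(p^{-1}\log^6 n)$ is possible even if the order is chosen after the undersample is seen.

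\medskip\noindent\textbf{Key words:} Dissimilar Batch Decompositions; Random Undersampling; Anomalies; Online Colouring; Hereditary Constraints.

\medskip\noindent\textbf{AMS Subject Classification:} 68W27, 60C05, 05C15.
\end{abstract}

\section{Introduction}\label{intro}
Training data are usually processed in batches, and a batch is more informative when its members do not resemble each other. Ganesan~\cite{gan1} studied how many such batches a random dataset needs. In~\cite{gan2} he added anomalies, which model machine generated data linked to the genuine points. That paper asks when the anomalies start to determine the minimum size $\tau_{SD}$ of a strongly dissimilar (SD) decomposition. It also studies, separately, a random undersample of the dataset.

The quantity $\tau_{SD}$ presumes access to the whole dataset. Often one can inspect only an undersample, and must then assign each point as it goes by. This joins the two themes of~\cite{gan2} in one question. \emph{Does an undersample carry enough information to decompose the whole dataset almost optimally, and how many anomalies does it take to spoil this?}

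Without an undersample the problem is online graph colouring. Halld\'orsson and Szegedy~\cite{hs} showed that every rule can be forced to use $\Omega(n/\log^2n)$ times the optimal number of colours, which is sharp up to $(\log\log n)^2$ factors~\cite{kyy}. For hypergraphs the loss is linear~\cite{nagy}. The closest positive result is due to Yoneda and Yoneda~\cite{yy} and assumes a uniformly \emph{random} order. They colour $k$-colourable graphs with $O(k^3\log^2k\log^4n)$ colours, and obtain the ratio $\widetilde O(n^{2/3})$ in general. A stream sorted by time, topic or source is far from randomly ordered, and we make no such assumption.

Online problems in worst-case order with a sample have been studied for matching~\cite{knr}, correlation clustering~\cite{lat}, Steiner tree and facility location~\cite{afgs}, set cover~\cite{gkl,heb}, and stable sets in graphs of bounded inductive independence~\cite{gobel}. Adversarial injections into a stream were considered in~\cite{garg}. We know of no earlier result showing that a sample helps to colour general graphs or hypergraphs in worst-case order.

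In this paper we answer the question above for all hereditary constraints at once, up to $(\log\log n)^2$ factors. The upper bound uses the sampled points as stand-ins for the future, and releases each one at the moment it passes in the stream. A counting potential, read forwards in time, shows that few stand-ins are blocked when they are released. A supermartingale, read backwards in time, transfers this to the unsampled points.

Several ingredients have precedents. Potentials that measure the chance of completing a partial solution occur in~\cite{rub} and, with injections, in~\cite{goel}. The gain from deleting a rarely usable point drives the hard-core container lemma of~\cite{cs}. Our union bounds are sample compression arguments~\cite{lw}. The lower bound combines randomised forms of the examples in~\cite{hs,nagy} with a covering version of the example in~\cite{bik}. A bound of the same order $(\log n/\log\log n)^2$ for a selection problem is proved in~\cite{rs}. Colour lists induced by a coloured sample, which we use in the last section, go back to~\cite{ggr,ak}.

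Section~\ref{sec_main} states our results. Section~\ref{sec_up} proves the upper bound in Theorem~\ref{thm_one}. Section~\ref{sec_low} proves the rest of that theorem and Corollary~\ref{cor_one}, and Section~\ref{sec_two} proves Theorem~\ref{thm_two}. Table~\ref{tab} lists the recurring symbols.

\begin{table}[h!]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{l|l}
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$V$, $n$ & pool of points, and an upper bound on its size\\
$\F$ & family of admissible batches\\
$x_1,\ldots,x_m$ & main points, in order of arrival\\
$k$ & upper bound on the number of batches that the main points need offline\\
$S$, $p$ & the undersample and the sampling rate\\
$v_0$ & upper bound on the number of anomalies\\
$\T$, $\T_{SD}$ & optimal online cost for hereditary and for pairwise constraints
\end{tabular}
\end{table}

\section{Main Results}\label{sec_main}
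Let $n\ge3$ and let $V$ be a set of at most $n$ points, called the \emph{pool}. A family $\F$ of subsets of $V$ is \emph{hereditary} if it contains all sets of size at most one and all subsets of its members. The members of $\F$ are \emph{admissible}. For $U\subseteq V$, let $\tau(U)$ be the least number of admissible sets that partition $U$. We call $\F$ \emph{pairwise} if it consists of the stable sets of a graph $\Gamma$ on $V$.

In the setting of~\cite{gan2}, the data points $A_u$ and $A_v$ are joined in $\Gamma$ if they are both similar, $\rho(A_u,A_v)>\lambda$, and linked, $Z(u,v)=1$. Here $\rho$ is a symmetric similarity function and $\lambda$ is a threshold. The admissible sets are then the SD sets, and $\tau(V)=\tau_{SD}$. Hereditary families can also limit the size of a batch, allow each point a bounded number of similar points in its batch, or forbid the edges of an arbitrary hypergraph. Vector bin packing is another special case.

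\begin{definition}\label{def_rule}
An \emph{instance} consists of $V$, $\F$ and a sequence $x_1,\ldots,x_m$ of distinct \emph{main points} of $V$. An \emph{online rule} knows $n$ and $p\in(0,1]$, may be randomised, and proceeds as follows.
\begin{enumerate}
\item[(i)] Each main point is put in the undersample $S$ independently with probability $p$. The rule is shown the points of $S$, but not their positions.
\item[(ii)] The points $x_1,\ldots,x_m$ arrive in this order, and the rule recognises those in $S$. An adversary who knows the instance, the set $S$ and all past decisions may inject other points of $V$ at any time. Each is injected at most once, and there are at most $v_0$ in total. These \emph{anomalies} are not marked.
\item[(iii)] Each arriving point must be placed in a batch immediately and permanently, and all batches must stay admissible. The rule learns about $\F$ only by testing sets of points that it has seen.
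\end{enumerate}
\end{definition}

Let $\T=\T(n,k,p,v_0)$ be the infimum, over online rules, of the worst-case expected number of batches on instances with $\tau(\{x_1,\ldots,x_m\})\le k$. Here $k\ge 1$. Let $\T_{SD}\le\T$ be the same quantity for pairwise families. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change between statements.

\begin{theorem}\label{thm_one}
$(a)$ There is an online rule, not depending on $k$ or $v_0$, which shows that for all values of the parameters,
\begin{equation}\label{up}
\T\le C\,\frac{k\log^2n}{p}+2v_0 .
\end{equation}
$(b)$ For every $0<a<\frac12$ there is $c>0$ such that the following holds for all large $n$. If $p\le\frac12$, $n^a\le k\le pn^{1-a}$ and $v_0\le n$, then
\begin{align}
\T&\ge c\left(\frac kp\Big(\frac{\log n}{\log\log n}\Big)^2+v_0\right),\label{low}\\
\T_{SD}&\ge c\left(\frac{k}{p\log^2(1/p)}\Big(\frac{\log n}{\log\log n}\Big)^2+v_0\right).\label{lowsd}
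\end{align}
These bounds hold even if the anomalies are fixed in advance and the whole pool satisfies $\tau(V)\le k$.

\noindent$(c)$ In the range of part $(b)$, set $v_{crit}:=p^{-1}k\log^2n$. If $v_0\le v_{crit}$, then $\T=p^{-1}k(\log n)^{2+o(1)}$. If $v_0\ge v_{crit}$, then $\T=\Theta(v_0)$.
\end{theorem}

So the price of seeing only a fraction $p$ of the data is $p^{-1}(\log n)^{2+o(1)}$. The bound~\eqref{up} involves no similarity probabilities, degrees or dimensions. The takeover in part $(c)$ is caused by missing information alone, since it occurs even when $k$ batches suffice offline for the main points and the anomalies together.

\medskip\noindent\underline{\emph{Remark 1}}: The undersample in~\cite{gan2} has a fixed size $t$. A random subset of it of size $\mathrm{Bin}(m,t/2m)$ is an undersample in our sense with $p=t/2m$. This size exceeds $t$ with probability at most $e^{-t/6}$.

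\noindent\underline{\emph{Remark 2}}: Our rules take exponential time. Polynomial time is not to be expected, because the chromatic number is hard to approximate even offline~\cite{fk}.

\medskip
We illustrate Theorem~\ref{thm_one} with the random datasets of~\cite{gan2}. Let $A_1,\ldots,A_n$ be independent with arbitrary laws $\mu_1,\ldots,\mu_n$. Let the links $Z(u,v)$ be independent of each other and of the data, with arbitrary probabilities $q(u,v)\in[0,1]$. The points arrive in the order of their indices, each with its links to the points already seen.

A \emph{reference dataset} is an independent copy $A'_1,\ldots,A'_n$ that is available in advance. Any two points with indices $u\ne v$, from either dataset, are linked independently with probability $q(u,v)$. A rule that knows all the laws can generate a reference dataset itself.

\begin{corollary}\label{cor_one}
Given one reference dataset, and no knowledge of the laws, one can build an SD decomposition of $A_1,\ldots,A_n$ online with expected size at most
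\[C\log^2n\cdot\E\tau_{SD}.\]
Conversely, for all large $n$ there are laws and a similarity function for which every online procedure, even one that knows the laws, has expected size at least $c(\log n/\log\log n)^2\,\E\tau_{SD}$. Here $c>0$ is an absolute constant.
\end{corollary}

The laws $\mu_v$ may all be different. Hence anomalies that are represented in the reference data cost nothing beyond their effect on $\tau_{SD}$, however many there are.

\subsection*{\em Orders that Depend on the Undersample}
In Definition~\ref{def_rule} the order of the main points is arbitrary, but it is fixed before sampling and the sampled points keep their places. For SD decompositions both assumptions can be dropped.

\begin{theorem}\label{thm_two}
Suppose that $\F$ is pairwise and that the main points can be split into $k$ admissible sets. There is an online rule whose expected number of batches is at most
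\[C\,\frac{k\log^6n}{p}+v_0,\]
even if the adversary sees $S$ and then adaptively chooses the order of the main points, the anomalies, and all adjacencies of the anomalies.
\end{theorem}

Together with~\eqref{lowsd}, this shows that the optimal ratio for online graph colouring with a sample is $1/p$ up to polylogarithmic factors, whenever $n^{-1+\varepsilon}\le p\le\frac12$ for a fixed $\varepsilon>0$. We do not know whether Theorem~\ref{thm_two} extends to all hereditary families. We also leave open the factor $(\log\log n)^2$ between~\eqref{up} and~\eqref{low}.

\section{Proof of Theorem~\ref{thm_one}$(a)$}\label{sec_up}
We first define the potential and the rule. Two lemmas then bound the number of points that a group of batches can refuse in terms of the number it accepts.

A \emph{palette} of size $\kappa$ is a tuple $B=(B_1,\ldots,B_\kappa)$ of subsets of $V$. We write $B+(x,c)$ for the palette obtained by adding $x$ to $B_c$. A set $U$ \emph{fits} $B$ if $U=U_1\cup\cdots\cup U_\kappa$ with $B_c\cup U_c\in\F$ for every $c$. For $G\subseteq V$, put
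\[\phi(B,G):=2^{-|G|}\,\#\{U\subseteq G: U\text{ fits }B\}\in[0,1].\]
A point $x\notin G$ is \emph{blocked} by $(B,G)$ if
\begin{equation}\label{blocked}
\phi(B+(x,c),G)<\frac{\phi(B,G)}{2\kappa}\qquad\text{for all }1\le c\le\kappa .
\end{equation}

\begin{lemma}\label{lem_phi}
If $x\notin G$, then $\phi(B,G\cup\{x\})\le\phi(B,G)$. If $x$ is blocked by $(B,G)$, then $\phi(B,G\cup\{x\})\le\frac34\phi(B,G)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem_phi}]
Let $\psi$ be the fraction of sets $U\subseteq G$ for which $U\cup\{x\}$ fits $B$. Then $\phi(B,G\cup\{x\})=\frac12\phi(B,G)+\frac12\psi$, and $\psi\le\phi(B,G)$ because $\F$ is hereditary. If $U\cup\{x\}$ fits $B$, then $U$ fits $B+(x,c)$ for some $c$. For a blocked point this gives $\psi\le\sum_c\phi(B+(x,c),G)\le\frac12\phi(B,G)$.
\end{proof}

\noindent\emph{The rule.} Set
\[\kappa:=\max(1,\tau(S))\le k,\qquad J:=\lceil\log_2n\rceil,\qquad K:=\Big\lceil\frac{48\log n}{p}\Big\rceil .\]
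Reserve $\kappa$ batches for the points of $S$, according to an optimal decomposition of $S$. Create $J$ \emph{tiers}, each consisting of $K$ empty palettes of size $\kappa$. Every coordinate of every palette is a separate batch. At each moment, let $G$ be the set of sampled points that have not yet arrived.

When a point of $S$ arrives, it goes to its reserved batch and leaves $G$. Any other point $x$ visits the tiers in turn. In each tier it draws one palette $B$ uniformly at random. If $x$ is not blocked by $(B,G)$, it is added to a batch $B_c$ for which the inequality in~\eqref{blocked} fails. Otherwise it moves to the next tier. A point that passes all the tiers gets a batch of its own.

Every subset of $S$ fits the empty palette, so initially $\phi(B,G)=1$. Accepting a point multiplies $\phi(B,G)$ by at least $1/(2\kappa)$. By Lemma~\ref{lem_phi}, removing a point from $G$ does not decrease it. Thus $\phi(B,G)$ stays positive, and so every batch stays admissible.

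Put $G_i:=S\cap\{x_{i+1},\ldots,x_m\}$. For a given palette, let $B^{(i)}$ be its content just before $x_i$ arrives. The index $i$ is \emph{bad} for this palette if $x_i$ is blocked by $(B^{(i)},G_i)$. This definition applies to every $i$, whether or not $x_i$ is sampled or draws the palette. Let $b$ be the number of bad indices and $b_S$ the number of bad indices with $x_i\in S$. Let $y$ be the number of points that the palette ever accepts, anomalies included.

\begin{lemma}\label{lem_forward}
Every palette satisfies $b_S\le7y\log n$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem_forward}]
When a sampled point $x_i$ arrives, $G$ changes from $G_i\cup\{x_i\}$ to $G_i$. If $i$ is bad, Lemma~\ref{lem_phi} shows that $\phi(B,G)$ is multiplied by at least $4/3$. As $\phi$ starts at $1$ and never exceeds $1$, we get $(4/3)^{b_S}(2\kappa)^{-y}\le1$. Now use $2\kappa\le n^2$ and $2/\log(4/3)<7$.
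\end{proof}

Here and in Section~\ref{sec_two} we use the following estimate. If $\xi$ is a Bernoulli variable with mean $p$, then
\begin{equation}\label{mgf}
\E\, e^{p/2-\xi}=e^{p/2}\big(1-p(1-e^{-1})\big)\le1 .
\end{equation}

\begin{lemma}\label{lem_backward}
There is an event $E$, depending only on $S$ and satisfying $\Pp(E)\ge1-1/n$, on which every palette has
\[b\le\frac{24(y+1)\log n}{p}\le\frac K2\,(y+1),\]
whatever the adversary does and whichever palettes are drawn.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem_backward}]
A \emph{history} consists of a size $\kappa\le n$ and a set of triples $(x,c,j)$ with $x\in V$, $1\le c\le\kappa$ and $1\le j\le m+1$. It defines palettes $B^{(1)},\ldots,B^{(m)}$, where $B^{(i)}_c$ consists of the points $x$ that occur in a triple $(x,c,j)$ with $j\le i$. Hence it also defines $b$ and $b_S$ as functions of $S$. The evolution of an actual palette that accepts $y$ points is described by a history with $y$ triples. There are at most $n\cdot n^{4y}$ histories with $y$ triples.

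Fix a history, and reveal whether $x_i\in S$ in the reverse order $i=m,m-1,\ldots,1$. Whether $i$ is bad depends only on $G_i$, so it is known before the membership of $x_i$ is revealed. Applying~\eqref{mgf} conditionally at each bad index gives
\[\E\exp\Big(\frac{pb}2-b_S\Big)\le1 .\]
Let $E$ be the event that for every $y\ge0$, every history with $y$ triples satisfies
\[\frac{pb}2-b_S\le(5y+3)\log n .\]
By Markov's inequality and the union bound,
\[\Pp(E^c)\le\sum_{y\ge0}n^{4y+1}\,n^{-5y-3}\le\frac1n .\]
On $E$, Lemma~\ref{lem_forward} gives $b\le\frac2p(12y+3)\log n$ for every actual palette.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_one}$(a)$]
Let $N_j$ be the number of points that visit tier $j$, and let $N_{J+1}$ be the number that pass all the tiers. Suppose that a main point $x_i$ visits tier $j$. Given everything before its draw there, it moves on with probability equal to the fraction of palettes in the tier for which $i$ is bad. Summing over $i$ and allowing every anomaly to move on, we get
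\[\E N_{j+1}\le v_0+\frac1K\,\E\sum_B b(B),\]
where the sum is over the $K$ palettes of tier $j$.

These palettes accept at most $N_j$ points in total. By Lemma~\ref{lem_backward}, the sum is at most $\frac K2(N_j+K)$ on $E$, and it is always at most $Kn$. Therefore
\[\E N_{j+1}\le\frac12\,\E N_j+\frac K2+1+v_0 .\]
Since $N_1\le n\le2^J$, iterating gives $\E N_{J+1}\le K+3+2v_0$. The expected number of batches is thus at most $k+JKk+K+3+2v_0$, which proves~\eqref{up}.
\end{proof}

\section{Proof of Theorem~\ref{thm_one}$(b)$--$(c)$ and Corollary~\ref{cor_one}}\label{sec_low}
We combine two random constructions. The first is a small gadget that is hard when none of its points is sampled. It supplies the factor $1/p$ and the term $v_0$. The second is a layered dataset that supplies the two logarithms. In both we bound what a \emph{single} batch can collect, and this is why the two losses multiply.

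\begin{lemma}\label{lem_gadget}
For each of the two choices of $k'$ and $s$ below, there is a random hereditary family on $w$ ordered points, always satisfying $\tau\le k'$, with the following property. Suppose that an admissible set $T$ is built online, using tests on the points that have arrived and any side information independent of the family. Then $\E|T|\le s\,\Pp(T\ne\emptyset)$.
\begin{enumerate}
\item[(i)] $k'=2$ and $s=4$.
\item[(ii)] $k'=2hg$ and $s=2h+1$, for any integers $h\ge1$ and $g\ge2$ with $g^h\ge w$. This family is pairwise.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem_gadget}]
(i) Give the points independent uniform signs. A set is admissible if all its points, except possibly the last, have the same sign. This family is hereditary, and the two sign classes are admissible. When a point arrives, the tests made so far do not depend on its sign. So each point added to $T$ after the first has the opposite sign to the first with conditional probability $\frac12$. Once this happens, at most one more point can be added. Given $T\neq\emptyset$, the expected size is therefore at most $1+2+1$.

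(ii) Independently for each point $v$, choose a uniform $2h$-subset $P_v$ of $\{1,\ldots,2hg\}$ and a uniform type $c_v\in P_v$. Join $u<v$ if $c_u\notin P_v$. Points of the same type are not joined, so $\tau\le2hg$.

The decision at $v$ depends on the family only through $P_1,\ldots,P_v$ and $c_1,\ldots,c_{v-1}$. Hence, while $T$ contains fewer than $h$ types, each added point brings a new type with conditional probability at least $\frac12$. Given $T\ne\emptyset$, this stage contributes at most $2h$ points in expectation. Afterwards a point $v$ can be added only if $P_v$ contains $h$ given types. This has probability at most $g^{-h}\le1/w$, so the later stage contributes at most one point in expectation.
\end{proof}

\noindent\emph{The layered dataset.} Fix $0<a<\frac12$, let $n$ be large, and put
\[\ell:=\log n,\qquad L:=\Big\lfloor\frac{a\ell}{10\log\ell}\Big\rfloor,\qquad\Lambda:=\lceil\ell^4\rceil .\]
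Let $Q$ be a multiple of $L$ with $n^a/\ell^2\le Q\le n^{1-a/2}$, and let $d:=\lfloor\sqrt Q\rfloor$. Since $\ell^L\le n^{a/10}$, we have for large $n$
\begin{equation}\label{params}
d\ge4L^{2L},\qquad 2\Lambda^{L-1}\le n^{a/2},\qquad \Lambda\ge8L^3\ell .
\end{equation}
There are $L$ \emph{levels}, which arrive one after another. Level $r$ consists of $b_r:=\Lambda^{L-r}$ \emph{blocks} of $Q$ points each. The total number of points is at most $Qn^{a/2}\le n$.

The data point with index $v$ is $A_v=(v,z_v)$, where the vectors $z_v$ are independent and uniform in $\{1,\ldots,Q\}^d$. Two distinct points are dissimilar if they lie in the same block and their vectors agree in some coordinate. All other pairs are similar. The linkage probability is $1$ inside a block and $0$ between different blocks of a level. Between level $r$ and any later level it is
\[\pi_r:=\frac{2L\ell}{b_r}\le1\qquad(r<L).\]
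Give each point of level $r$ the \emph{weight} $1/b_r$, so that the total weight is $LQ$.

Let $W$ be a fixed set of indices. An \emph{online selection outside $W$} goes through the indices $v\notin W$ in order and decides whether to select each one, keeping the selected set SD. The decision at $v$ may use the vectors and links of the points in $W\cup\{1,\ldots,v\}$ among themselves, together with independent randomness.

\begin{lemma}\label{lem_layer}
$(i)$ With probability at least $1-1/n$, the layered dataset has $\tau_{SD}\le3Q/L$.

\noindent$(ii)$ For every $W$, every online selection outside $W$ has expected weight at most $28$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem_layer}]
$(i)$ Fix $Q/L$ points of a block, a coordinate and a value. At least $L$ of these points take that value in that coordinate with probability at least
\[\binom{Q/L}{L}Q^{-L}\Big(1-\frac1Q\Big)^{Q}\ge\frac14L^{-2L}.\]
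We use Mallows' inequality~\cite{mal}, which states that a multinomial vector $(M_1,\ldots,M_Q)$ satisfies $\Pp(M_i\le t\text{ for all }i)\le\prod_i\Pp(M_i\le t)$. The coordinates are independent. So the probability that no $L$ of the fixed points share a value in any coordinate is at most
\[\exp\Big(-\frac14\,dQL^{-2L}\Big)\le e^{-Q},\]
by~\eqref{params}. Except with probability $n2^Qe^{-Q}$, every set of $Q/L$ points in a block therefore contains an SD set of size $L$. Removing such sets while possible, and treating the remaining points as singletons, we split each block into at most $2Q/L$ SD \emph{groups} of size at most $L$.

The expected number of links from a point of level $r$ to later levels is at most
\[\pi_r\,Q\,\frac{2b_r}\Lambda=\frac{4L\ell Q}{\Lambda}\le\frac Q{2L^2}.\]
By Chernoff's bound, no point has more than $Q/L^2$ such links, except with probability $n\exp(-Q/(6L^2))$. The two failure probabilities add up to less than $1/n$.

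Now assign whole groups to batches greedily, from the last level to the first. A group conflicts with fewer than $2Q/L$ groups of its own block and with at most $Q/L$ groups of later levels. Hence $3Q/L$ batches suffice.

$(ii)$ Let $T$ be the selected set. We first show that every block $H$ satisfies
\begin{equation}\label{block}
\E|T\cap H|\le9\,\Pp(T\cap H\ne\emptyset)+Q^{-1/2}.
\end{equation}
The probability that some two vectors in $H$ agree in at least $7$ coordinates is at most $Q^2(d/Q)^7\le Q^{-3/2}$. This event contributes at most $Q^{-1/2}$.

Suppose now that a second point of $H$ has just been selected, and that the two selected vectors agree in at most $6$ coordinates. A later point of $H\setminus W$ can be selected only if it agrees somewhere with each of the two. Its vector is independent of the past, so this has probability at most $6/Q+d^2/Q^2\le7/Q$. Thus at most $7$ further points are selected in expectation, and~\eqref{block} follows.

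Let $f_r\le1$ be the fraction of the blocks of level $r$ that meet $T$. By~\eqref{block}, the expected weight of $T$ is at most $9\,\E\sum_rf_r+LQ^{-1/2}$. It remains to show that $\E\sum_rf_r\le3$.

Let $r$ be the first level with $f_r\ge1/L$. If there is none, the sum is at most $1$. Otherwise the levels up to and including $r$ contribute at most $2$. At the end of level $r$, the set $T$ contains at least $b_r/L$ points of that level. Each later point outside $W$ is similar to all of them. Its links to them are still unrevealed, and are all absent with probability at most $\exp(-\pi_rb_r/L)=n^{-2}$. So with conditional probability at least $1-1/n$ nothing more is selected. The later levels thus contribute at most $L/n\le1$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_one}$(b)$ and $(c)$]
It is enough to force the two terms of~\eqref{low} and~\eqref{lowsd} separately. Fix an online rule.

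\emph{The term $v_0$.} Take no main points. As anomalies, inject in order the $w=v_0$ points of Lemma~\ref{lem_gadget}(ii), with $h=\lceil2/a\rceil$ and $g=\lceil n^{a/2}\rceil$. Then $g^h\ge v_0$, and $2hg\le k$ for large $n$. Apply the lemma to the $i$th batch opened and sum over $i$. This shows that the expected number of batches is at least $v_0/(2h+1)$. Some fixed outcome of the gadget forces at least this much.

\emph{The main term.} Let $w:=\lfloor1/(2p)\rfloor\ge1/(4p)$. For~\eqref{low}, use gadget (i) of Lemma~\ref{lem_gadget}. For~\eqref{lowsd}, use gadget (ii) with $g=2$ and $h=\lceil\log_2(1/p)\rceil$. In both cases $k'=O(\log n)$, so $Q:=L\lfloor k/(3k')\rfloor$ lies in the range required for the layered dataset.

Replace each point of the layered dataset by an independent gadget of $w$ consecutive points, each carrying the weight of the point replaced. A set is admissible if the gadgets that it meets correspond to an SD set, and its part in each gadget is admissible there. This family is hereditary, and it is pairwise if the gadgets are. All points are main points, and their number is at most
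\[Qn^{a/2}w\le\frac{Lkn^{a/2}}p\le n .\]
By Lemma~\ref{lem_layer}$(i)$, we have $\tau(V)\le3k'Q/L\le k$ with probability at least $1-1/n$.

Condition on $S$, and let $W$ index the gadgets that meet $S$. Call the other gadgets \emph{hidden}. The hidden gadgets met by the $i$th batch form an online selection outside $W$, with the gadgets serving as independent randomness. Lemma~\ref{lem_gadget} applies to the part of this batch in any one hidden gadget, with the layered dataset and the other gadgets serving as side information. Together with Lemma~\ref{lem_layer}$(ii)$, this shows that each batch collects expected weight at most $28s$ from the hidden gadgets.

Each gadget is hidden with probability at least $1-pw\ge\frac12$. The total weight of the hidden gadgets is at most $wLQ$ and has mean at least $wLQ/2$. So it is at least $wLQ/4$ with probability at least $\frac13$. Put
\[M:=\frac{wLQ}{1344\,s}.\]
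By Markov's inequality, the first $\lfloor M\rfloor$ batches collect hidden weight at least $wLQ/4$ with probability at most $\frac1{12}$. Hence, with probability at least $\frac13-\frac1{12}-\frac1n\ge\frac15$, we have $\tau(V)\le k$ and the rule uses more than $M$ batches.

By averaging, some fixed instance with $\tau(V)\le k$ forces an expected number of batches of at least
\[\frac M5=\Omega\Big(\frac{kL^2}{p\,k's}\Big).\]
We have $k's=8$ for gadget (i) and $k's=O(\log^2(1/p))$ for gadget (ii). This proves part $(b)$. Part $(c)$ follows by comparing~\eqref{up} with~\eqref{low}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_one}]
Choose a uniformly random set $I\subseteq\{1,\ldots,n\}$. Form a mixed dataset that uses $A'_v$ for $v\in I$ and $A_v$ for $v\notin I$, with the corresponding links. Given $I$, its graph $\Gamma$ has the same law as that of the original dataset. So this graph is independent of $I$, and $I$ is an undersample of it with $p=\frac12$ that is available in advance.

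Run the rule of Theorem~\ref{thm_one}$(a)$ on the mixed dataset, feeding it the point with index $v$ when $A_v$ arrives. This places all the points $A_v$ with $v\notin I$ in SD batches, whose expected number is $O(\log^2n)\,\E\tau_{SD}$. A second, simultaneous run with $I$ replaced by its complement places the other points.

For the converse, take the layered dataset with $a=\frac13$ and $Q=L\lceil\sqrt n\rceil$, and pad it to $n$ points with unlinked points of weight zero. Lemma~\ref{lem_layer}$(i)$ gives $\E\tau_{SD}\le3Q/L+1\le4Q/L$. A reference dataset and its links are independent randomness. So by Lemma~\ref{lem_layer}$(ii)$ with $W=\emptyset$, each batch has expected weight at most $28$. The total weight is $LQ$, and Markov's inequality shows that more than $LQ/56$ batches are used with probability at least $\frac12$. The expected size is therefore at least $(L^2/448)\,\E\tau_{SD}$.
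\end{proof}

\section{Proof of Theorem~\ref{thm_two}}\label{sec_two}
The reverse exposure in Lemma~\ref{lem_backward} needs an order that is independent of $S$. We now use $S$ instead to define labels that do not depend on the order at all. Main points with the same label will span a graph of small maximum degree.

Let $\Gamma$ be the graph on the main points. Put $J:=\lceil\log_2n\rceil$ and
\[\alpha:=\frac p{3J},\qquad\eta:=\frac1{72\log n},\qquad\beta:=\alpha\eta^2,\qquad\gamma:=\frac\beta{8\log n},\qquad\Delta:=\frac{3\log n}\gamma=O\Big(\frac{\log^5n}p\Big).\]
A sample of \emph{rate} $\alpha$ contains each point independently with probability $\alpha$. The union of $3J$ independent samples of rate $\alpha$ has rate at most $p$. So the rule can generate $3J$ such samples as subsets of $S$. We label the points in $J$ stages and use three samples in each.

\begin{lemma}\label{lem_stage}
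Let $Y$ be a fixed set of $N$ main points. From three independent samples of $Y$ of rate $\alpha$ one can construct a random partial labelling with at most $k$ labels and the following properties.
\begin{enumerate}
\item[(i)] The label of any point, or the fact that it has none, is computed from its adjacencies to the samples and independent randomness.
\item[(ii)] The expected number of unlabelled points of $Y$ is at most $N/2+8\alpha^{-1}\log n$.
\item[(iii)] With probability at least $1-n^{-2}$, each labelled point of $Y$ has at most $\Delta$ neighbours in $Y$ with its label.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem_stage}]
Let $T$ be the first sample. Choose a proper colouring $\sigma$ of $\Gamma[T]$ with $\kappa:=\max(1,\tau(T))\le k$ colours. For a set $P\subseteq Y\times\{1,\ldots,\kappa\}$ of coloured points, call the colour $c$ \emph{free} at $v$ if no neighbour $u$ of $v$ has $(u,c)\in P$. Call $v$ \emph{stuck} if no colour is free at $v$. We define an increasing family of such sets $P_\theta$, $0\le\theta\le\beta$.

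The set $P_0$ contains each pair $(u,\sigma(u))$, $u\in T$, independently with probability $\eta$. Give every point an independent uniform ranking of the colours. Let $f_\theta(v)$ be the first colour in the ranking of $v$ that is free at $v$ under $P_\theta$, and leave it undefined if $v$ is stuck. Give each point of $Y$ an independent Poisson clock of rate one. When the clock of a point $u$ rings and $u$ is not stuck, add $u$ with its current colour $f_\theta(u)$ to the set. The points whose clocks ring by time $\beta$ form a sample of rate $1-e^{-\beta}\le\alpha$, so this process can be generated from the second sample.

Finally, choose $\Theta$ uniformly in $[0,\beta]$, and thin the third sample to a sample $T'$ of rate $\gamma$. A point $v$ receives the label $f_\Theta(v)$ if this is defined and no neighbour $u\in T'$ has $f_\Theta(u)=f_\Theta(v)$. Property (i) is clear.

\emph{Few points are stuck.} Given $T$ and $\sigma$, suppose that $u\in Y$ has more than $3\eta^{-1}\log n$ neighbours in $T$ with $\sigma$-colour $c$. Then $c$ is free at $u$ under $P_0$ with probability at most $n^{-3}$. With probability at least $1-1/n$, no such pair $(u,c)$ is free, and so none is ever added.

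Under $P_0$, the colour $\sigma(v)$ is free at every $v\in T$. On the event just described, each added pair destroys this property for at most $3\eta^{-1}\log n$ points of $T$. If $R$ is the number of rings, at most $3R\eta^{-1}\log n$ points of $T$ are therefore stuck under $P_\beta$.

For fixed $\kappa$ and $P$, the set $X\subseteq Y$ of stuck points is fixed, and~\eqref{mgf} gives $\E\exp(\alpha|X|/2-|X\cap T|)\le1$. There are at most $n\cdot n^{2j}$ choices of $(\kappa,P)$ with $|P|=j$, and $\sum_{j\ge0}n^{2j+1}n^{-3j-3}\le1/n$. So with probability at least $1-1/n$, every choice satisfies
\[|X|\le\frac2\alpha\Big(|X\cap T|+(3|P|+3)\log n\Big).\]
We apply this to $P_\beta$, using $|P_\beta|\le|P_0|+R$, $\E|P_0|=\alpha\eta N$ and $\E R=\beta N$. The two exceptional events contribute at most $2$. The expected number of points of $Y$ that are stuck under $P_\beta$ is thus at most
\begin{equation}\label{stuck}
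(12\eta+6\eta^2)N\log n+\frac{6\log n}\alpha+2\le\frac N4+\frac{8\log n}\alpha .
\end{equation}
The same bound holds under $P_\Theta\subseteq P_\beta$.

\emph{Few neighbours share a colour.} For $v\in Y$, let $D_\theta(v)$ be the number of neighbours $u\in Y$ with $f_\theta(u)=f_\theta(v)$. Set $D_\theta(v)=0$ if $v$ is stuck. The value $f_\theta(v)$ changes exactly when one of these neighbours rings. Hence $\E\int_0^\beta D_\theta(v)\,d\theta$ equals the expected number of changes of $f_\theta(v)$.

After the first ring of $v$ there are no changes, since either $v$ is stuck or its colour is no longer free at any neighbour. Until that ring, the process coincides with the one in which the clock of $v$ is switched off. In the latter process, colours cease to be free at $v$ one at a time, independently of the ranking of $v$. A removal that occurs when $i$ colours are free changes $f_\theta(v)$ with probability $1/i$. The expected number of changes is therefore at most $\sum_{i\le\kappa}1/i\le2\log n$, and so
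\[\E D_\Theta(v)\le\frac{2\log n}\beta .\]

The probability that $v$ is denied a label because of $T'$ is at most $\gamma\,\E D_\Theta(v)\le\frac14$. With~\eqref{stuck}, this proves (ii). If $D_\Theta(v)>\Delta$, then $v$ is labelled with conditional probability at most $e^{-\gamma\Delta}=n^{-3}$. The union bound gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_two}]
Let $Y_1$ be the set of all main points. In stage $j$, apply Lemma~\ref{lem_stage} to $Y_j$ with three fresh samples and new labels, and let $Y_{j+1}\subseteq Y_j$ be the set of points left unlabelled. By property (i), the rule can determine which sampled points lie in $Y_j$. Given the earlier stages, the fresh samples restricted to $Y_j$ are independent samples of $Y_j$ of rate $\alpha$. Property (ii) then gives
\[\E|Y_{J+1}|\le n2^{-J}+\frac{16\log n}\alpha=O\Big(\frac{\log^2n}p\Big).\]
With probability at least $1-Jn^{-2}\ge1-1/n$, the conclusion of (iii) holds in all stages.

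When a point arrives, the rule finds the first stage that labels it. If there is none, the point gets a batch of its own. Otherwise it joins a batch of its label that contains none of its neighbours, and it opens a new batch of that label only if there is no such batch.

At most $v_0$ of the final batches contain an anomaly. Fix a label, and consider its batches that never receive an anomaly. The main point that opened the last of these had a neighbour in each of the others. When (iii) holds, there are consequently at most $\Delta+1$ of them. This is true for every order and every choice of anomalies. When (iii) fails, there are still at most $n$ batches without an anomaly. The expected number of batches is therefore at most
\[Jk(\Delta+1)+\E|Y_{J+1}|+1+v_0\le C\,\frac{k\log^6n}p+v_0 .\qedhere\]
\end{proof}

\subsection*{\em Data Availability Statement}
This work is theoretical and uses no data.

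\end{document}
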